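\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\dB}{d_{\mathrm{BL}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\hm}{\widehat m}
\newcommand{\tm}{\widetilde m}

\begin{document}

\title{A bootstrap functional central limit theorem beyond local stationarity:
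the zero-entropy boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistent bootstrap methods for nonstationary time series are tied to a known type of time variation, such as a smooth drift or a given period. We show that the type need not be known. For weighted empirical processes of possibly noncausal and nonlinear series with a given bound on the serial dependence, we construct one bootstrap that is consistent whenever the path of the means has zero entropy. This includes local stationarity, breaks, unknown and drifting seasonalities, and chirps. Variances and autocorrelations may vary arbitrarily. With a diverging blocklength, the underlying scheme is asymptotically conservative for every mean path. For means generated by an ergodic system, the scheme recovers their projection on the Pinsker factor, and it can be consistent for all weights if and only if they have zero entropy. No method at all is consistent for all mean paths generated by a system of positive entropy.
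\end{abstract}

\noindent\textit{2020 Mathematics Subject Classification}: 62G09, 60F17, 62M10, 37A35

\noindent\textit{Short title:} The bootstrap beyond local stationarity

\section{Introduction}

To bootstrap a nonstationary time series, one has to decide which part of the observed fluctuation is noise and which part is a change of the underlying law. Existing methods settle this by assuming that the type of change is known. Under local stationarity \citep{D97}, neighbouring observations have almost the same law, and the local block bootstrap of \citet{PP02} and \citet{DPP13} resamples from a neighbourhood. \citet{BL22} proved a bootstrap functional central limit theorem (FCLT) for this method, applied to weighted empirical processes of two-sided linear processes. See \citet{PR22} for FCLTs in causal nonlinear models, and \citet{Z13} and \citet{HR26} for multiplier methods that tolerate breaks. Seasonal series have a separate literature, with methods for a known period \citep{DLPP14} and for averages of almost periodic series \citep{S07}. At the other extreme, \citet{PN25} let the law vary arbitrarily. Their multiplier bootstrap is consistent if an accurate estimator of the time-varying means is supplied, and it can be conservative otherwise. They point out that no such estimator exists in general, since a deterministic sequence can imitate noise.

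This leaves two questions. Which kinds of time variation permit a consistent bootstrap, and does the kind have to be known? Two features of the work of \citet{BL22} suggest an approach. First, their weights are only subject to a bound. Such weights can resonate with any pattern in the means, so a bootstrap that is valid for all of them cannot rely on the pattern averaging out. Second, they remark that the shifts in the local block bootstrap need not be uniformly distributed. What the method needs is a supply of other stretches of the series with nearly the same means, and these do not have to be close in time.

We let the data find such stretches, by approximating each stretch with a convex combination of all the others. The choice of length is decisive. In a sample of size $T$, noise does not repeat itself on stretches much longer than $\log T$, whereas a pattern of entropy $h$ does so on stretches up to length $h^{-1}\log T$. The two can therefore be separated when $h=0$. Our main result, Theorem~\ref{th:univ}, gives one algorithm that is consistent for every mean path of zero entropy, without any rate condition on the path. Theorems~\ref{th:pinsker} and~\ref{th:imp} describe what the scheme estimates under positive entropy and show in what sense zero entropy is necessary.

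Several ideas are borrowed. The role of zero entropy in separating signal from noise goes back to \citet{F67}. \citet{MN20} developed it statistically for a specified family of dynamical models. The link between entropy and recurrence is due to \citet{WZ89} and \citet{OW93}, and our entropy condition adapts the completely deterministic sequences of \citet{W71} and \citet{K73}. Averaging over similar stretches was used by \citet{L99} for chaotic orbits under small noise and by \citet{BCM05} for images. Fitting convex combinations is familiar from aggregation \citep{JN00} and synthetic controls \citep{ADH10}. We use block multipliers as in \citet{Sh11} and the selection principle of \citet{Le90}. To our knowledge, neither a bootstrap for unspecified zero-entropy time variation nor the limit in Theorem~\ref{th:pinsker} has been obtained before.

Section~2 introduces the model and an FCLT that requires no form of stationarity. Section~3 contains the bootstrap and the main results, and Section~4 gives examples. The theorems are proved in Section~5 with the help of lemmas from the Appendix.

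\paragraph{Notation}
For a random variable $U$, write $\bar U=U-EU$ and $\|U\|_p=(E|U|^p)^{1/p}$. For $z\colon\cS\to\R$, put $|z|_\infty=\sup_s|z(s)|$. For processes indexed by a countable set $\cS$, let
\[
\dB(Z,Z')=\sup_\phi|E\phi(Z)-E\phi(Z')|,
\]
where $\phi$ ranges over the functions of finitely many coordinates that are bounded by one and $1$-Lipschitz for $|\cdot|_\infty$. For a bootstrap process, $E$ is replaced by the conditional expectation $E^\star$ given the data. On $\R^K$ we use $\ip{x}{y}=K^{-1}\sum_lx_ly_l$ and $|x|_K^2=\ip xx$.

\section{A functional central limit theorem under arbitrary time variation}

For each $T\ge3$, let $(\varepsilon_t)_{t\in\Z}$ be independent random elements, whose laws may depend on $t$ and $T$. Let $X_{1,T},\dots,X_{T,T}$ be measurable functions of this two-sided sequence. The basic example is
\begin{equation}\label{eq:lin}
X_{t,T}=\mu_{t,T}+\sum_{j\in\Z}A_{t,T}(j)\,\varepsilon_{t-j}.
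\end{equation}
We usually suppress the index $T$. Given functions $f(s,\cdot)$, $s\in\cS$, and deterministic weights $w_t$, put
\[
m_t(s)=Ef(s,X_t),\qquad G_T(s)=\sum_{t=1}^Tw_t\{f(s,X_t)-m_t(s)\}.
\]
We call $(m_t)$ the \emph{mean path}. The set $\cS$ is taken countable to avoid questions of measurability. The constants, functions and partitions below do not depend on $T$.

\begin{assumption}[Functions]\label{as:f}
There are $B,v\ge1$, $\delta\in(0,1]$ and a function $F\ge\max\{1,\sup_s|f(s,\cdot)|\}$ such that the following holds for all $t\le T$ and $r\in(0,1]$.
\begin{enumerate}[(i)]
\item $EF(X_t)^{2+\delta}\le B$.
\item For each finitely supported probability measure $Q$, the class $\{f(s,\cdot)\}$ is covered by at most $Br^{-v}$ balls of radius $r\|F\|_{L_2(Q)}$ in $L_2(Q)$.
\item $\cS$ has a partition into at most $Br^{-v}$ cells. For each cell there is a function $b\le2F$ with $\|b(X_t)\|_2\le r$ and $|f(s,\cdot)-f(s',\cdot)|\le b$ for all $s,s'$ in the cell.
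\end{enumerate}
\end{assumption}

We fix one point in each cell. The set of these points is $\cS_r$, and $\pi_rs$ is the point in the cell of~$s$. Let $E_{t,k}$ denote conditional expectation given $\varepsilon_{t-k},\dots,\varepsilon_{t+k}$.

\begin{assumption}[Dependence]\label{as:d}
There is $\vartheta\in(0,1)$ such that each of the functions $g=f(s,\cdot)$, $g=F$ and $g=b$ satisfies
\begin{equation}\label{eq:dep}
\|g(X_t)-E_{t,k}\,g(X_t)\|_2\le B\vartheta^k,\qquad t\le T,\ k\ge0.
\end{equation}
\end{assumption}

\begin{assumption}[Weights]\label{as:w}
$|w_t|\le BT^{-1/2}$ for all $t\le T$.
\end{assumption}

These assumptions are in force throughout. The letter $C$ stands for various constants that depend only on $(B,v,\delta,\vartheta)$.

\begin{rem}
\begin{enumerate}[(i)]
\item Nothing is assumed about how the law of $X_t$ changes with $t$.
\item Consider \eqref{eq:lin} with integrable i.i.d.\ innovations, bounded $\mu_{t,T}$, and coefficients that decay geometrically in $|j|$, uniformly in $t$ and $T$. For H\"older continuous $g$, truncating the series gives \eqref{eq:dep} in $L_1$. Interpolation with the moment of order $2+\delta$ then gives it in $L_2$. This covers the empirical characteristic function on bounded sets, with $F(x)=1+|x|^{1/3}$, even if the variance is infinite. The empirical distribution function is covered if the coordinates of $X_t$ have uniformly bounded densities.
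\item \citet{BL22} allow $d_T\to\infty$ non-zero weights of order $d_T^{-1/2}$, which includes kernel weights. This reduces to Assumption~\ref{as:w}. Discard the observations with weight zero, number the remaining times $t_1<t_2<\dots$ consecutively, and merge the $\varepsilon_t$ with $t_{i-1}<t\le t_i$ into one innovation. Conditions on the mean path then refer to the retained observations.
\end{enumerate}
\end{rem}

Let $V_T$ be the covariance function of $G_T$, and let $Z_T$ be a centred Gaussian process with this covariance. As $V_T$ need not converge, we compare $G_T$ with $Z_T$, following \citet{PN25}. The next result is preparatory, and its proof uses the chaining argument of \citet{AP94}.

\begin{theorem}[Functional Central Limit Theorem]\label{th:fclt}
We have $\dB(G_T,Z_T)\to0$ as $T\to\infty$.
\end{theorem}

If $V_T$ converges pointwise, this amounts to weak convergence in $\ell^\infty(\cS)$ to a tight Gaussian process, by Lemma~\ref{le:osc} and Theorems 1.5.4 and 1.5.6 of \citet{VW96}.

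\section{Empirical processes bootstrapped by recurrence}

A pair of integers $(L,K)$ is \emph{admissible} if $L\ge2$, $K$ is a multiple of $L$, and
\[
L^{12}\log T\le K\le T/L .
\]
Put $J=\lfloor T/K\rfloor$ and $n=JK$. Cut $\{1,\dots,n\}$ into consecutive \emph{stretches} $I_1,\dots,I_J$ of length $K$, and cut these into \emph{blocks} of length $L$. For any sequence $(y_t)$, write $y_{[i]}=(y_t)_{t\in I_i}$.

\begin{alg}[Recurrence Bootstrap]\label{al:1}\
\begin{enumerate}[(a)]
\item Choose an admissible pair $(L,K)$ and put $Y_t(s)=f(s,X_t)\min\{1,L/F(X_t)\}$.
\item For each stretch $i$ and each probability vector $\lambda=(\lambda_j)_{j\ne i}$, let
\[
R_i(\lambda,s)=\Bigl|Y_{[i]}(s)-\sum_{j\ne i}\lambda_jY_{[j]}(s)\Bigr|_K^2 .
\]
Take a measurable minimizer $\widehat\lambda_i$ of $\sup_s\{R_i(\lambda,s)-\min_{\lambda'}R_i(\lambda',s)\}$.
\item Define the centring by $\hm_{[i]}(s)=\sum_{j\ne i}\widehat\lambda_{ij}Y_{[j]}(s)$.
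\item Draw independent standard normal variables $\zeta_\beta$, one for each block $\beta$, and set
\[
G_T^\star(s)=\sum_\beta\zeta_\beta\sum_{t\in\beta}w_t\{Y_t(s)-\hm_t(s)\}.
\]
\end{enumerate}
\end{alg}

\begin{rem}
\begin{enumerate}[(i)]
\item Step (b) is a convex problem. For a single function it is least squares on a simplex.
\item The centring $\hm_t$ is the bootstrap mean of $Y_t$ when stretch $i$ is moved by $(j-i)K$ with probability $\widehat\lambda_{ij}$. In this sense the uniform shift distribution of the local block bootstrap is replaced by a fitted one. Because of the multipliers in (d), only the means of the stretches have to match.
\item We have not optimized the exponents. They are not meant as advice for finite samples.
\end{enumerate}
\end{rem}

A \emph{word} of length $k$ is a tuple $z=(z_1,\dots,z_k)$ of bounded functions on $\cS$. Its size is measured by $[z]^2=k^{-1}\sum_l|z_l|_\infty^2$. Define
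\begin{equation}\label{eq:eta}
\eta_T(K)=\inf_{\cC}\Bigl\{\frac{\#\cC}{J}+\frac1J\sum_{i=1}^J\min_{z\in\cC}\,[m_{[i]}-z]^2\Bigr\},
\end{equation}
where $\cC$ ranges over the finite sets of words of length $K$. This quantity is small if the stretches of the mean path resemble a comparatively small number of prototypes. The algorithm uses neither the prototypes nor $\eta_T(K)$.

\begin{theorem}[Bootstrap Approximation]\label{th:main}
Let $\kappa=\delta/(64v)$ and let $(L,K)$ be admissible. The following statements hold with probability at least $1-C/T$.
\begin{enumerate}[(i)]
\item Whatever the mean path, every nondecreasing $1$-Lipschitz function $\psi$ with $|\psi|\le1$ satisfies
\[
E\psi(|Z_T|_\infty)\le E^\star\psi(|G_T^\star|_\infty)+CL^{-\kappa}.
\]
\item If $\eta_T(K)\le L^{-4}$, then $\dB(G_T^\star,Z_T)\le CL^{-\kappa}$.
\end{enumerate}
\end{theorem}

We call a bootstrap \emph{consistent} if $\dB(G_T^\star,G_T)\to0$ in probability.

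\begin{cor}\label{co:main}
Let $(L,K)$ be admissible for all large $T$, with $L\to\infty$.
\begin{enumerate}[(i)]
\item Let $\widehat q$ be the conditional $(1-\alpha)$-quantile of $|G_T^\star|_\infty$. For every mean path and every $x>0$,
\[
\liminf_{T\to\infty}P(|G_T|_\infty\le\widehat q+x)\ge1-\alpha.
\]
\item If $\eta_T(K)\le L^{-4}$ for all large $T$, then Algorithm~\ref{al:1} is consistent.
\end{enumerate}
\end{cor}

Section~4 shows that one fixed choice of $(L,K)$ covers the usual models and many others. To dispense with rate conditions on the path, we use the following notion.

\begin{defi}[Entropy]\label{de:ent}
The mean path has \emph{entropy at most $h$} if for each $\epsilon>0$ there is an integer $k$ with the following property. For all large $T$, some set $\cC_T$ of at most $e^{(h+\epsilon)k}$ words of length $k$ satisfies
\[
\frac1T\sum_{t=0}^{T-k}\min_{z\in\cC_T}\,[(m_{t+1},\dots,m_{t+k})-z]^2\le\epsilon .
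\]
For $h=0$ we speak of \emph{zero entropy}.
\end{defi}

\begin{alg}[Data-Driven Version]\label{al:2}
Fix an integer $L_0\ge2$ and put $K(L)=L^{12}\lceil\log T\rceil$. For each $L\ge L_0$ such that $(L,K(L))$ is admissible, let $G^\star_{T,L}$ be the output of Algorithm~\ref{al:1}. Return $G^\star_{T,\widehat L}$, where $\widehat L$ is the largest of these $L$ with
\[
\dB(G^\star_{T,L},G^\star_{T,l})\le2/\log l\qquad\text{for all }l=L_0,\dots,L .
\]
\end{alg}

\begin{theorem}[Universal Bootstrap Functional Central Limit Theorem]\label{th:univ}
Suppose that $L_0$ exceeds a threshold that depends only on $(B,v,\delta,\vartheta)$. Then Algorithm~\ref{al:2} is consistent for all weights and all arrays whose mean path has zero entropy.
\end{theorem}

We turn to the necessity of zero entropy. Let $\tau$ be an invertible ergodic measure-preserving transformation of a standard probability space $(\Omega,\nu)$. Suppose that each $\omega\in\Omega$ specifies an array satisfying our assumptions, with common constants, functions and partitions, and that
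\[
m_t(s)=m(s,\tau^t\omega)
\]
for a measurable function $m$. Inference is for fixed $\omega$, so the mean path remains deterministic. Let $\cP$ be the Pinsker $\sigma$-field, which is the largest invariant $\sigma$-field of zero Kolmogorov--Sinai entropy; see \citet{G03}. Put
\[
\Pi(s,\cdot)=E_\nu[m(s,\cdot)\mid\cP],\qquad\Pi_t(s)=\Pi(s,\tau^t\omega).
\]
The stationary process $(m_t)$ has zero Kolmogorov--Sinai entropy exactly when $m=\Pi$ almost everywhere.

\begin{theorem}[Ergodic Time Variation]\label{th:pinsker}
The following holds for $\nu$-almost every $\omega$.
\begin{enumerate}[(i)]
\item With $K=K(L)$, the centring of Algorithm~\ref{al:1} satisfies
\[
\lim_{L\to\infty}\limsup_{T\to\infty}E\sup_s\frac1n\sum_{t=1}^n\{\hm_t(s)-\Pi_t(s)\}^2=0 .
\]
\item There are admissible pairs with $L\to\infty$ for which Algorithm~\ref{al:1} is consistent for all weights if and only if $(m_t)$ has zero Kolmogorov--Sinai entropy.
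\end{enumerate}
\end{theorem}

Thus the algorithm removes exactly the zero-entropy component of the means and treats the remainder as noise. The last theorem concerns arbitrary \emph{methods}, by which we mean sequences of estimators of the law of $G_T$. It is enough to consider real observations, the single function $f(x)=x$ and $w_t=T^{-1/2}$.

\begin{theorem}[Limits of All Methods]\label{th:imp}\
\begin{enumerate}[(i)]
\item Suppose $(\Omega,\nu,\tau)$ has positive entropy, and let the $\varepsilon_t$ be standard normal. There are a measurable $m\colon\Omega\to\{0,1\}$ and an i.i.d.\ model with all moments such that no method is consistent both in that model and, for almost every $\omega$, in the model $X_t=m(\tau^t\omega)+\varepsilon_t$.
\item If the constants in Assumption~\ref{as:d} are left unspecified, no method is consistent for all arrays whose mean path has zero entropy.
\end{enumerate}
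\end{theorem}

\begin{rem}
\begin{enumerate}[(i)]
\item Fix the constants in our assumptions, with $B$ sufficiently large. Theorems~\ref{th:univ} and~\ref{th:imp}(i) and Lemma~\ref{le:ent}(ii) give a dichotomy. \emph{Some method is consistent, almost everywhere, in every model whose means are generated by a given ergodic system if and only if the system has zero entropy.} In that case the method does not have to know the system. There can be no such converse for a single path, since a method could have that path built in.
\item By Theorem~\ref{th:imp}(ii), an input such as $L_0$ cannot be avoided.
\item The error is small when the entropy is small. For entropy at most $h$, take $L=\lfloor(3h)^{-1/12}\rfloor$ and $K=K(L)$. If $L\ge2$, Lemma~\ref{le:ent}(i) and Theorem~\ref{th:main}(ii) bound the asymptotic error by $Ch^{\kappa/12}$.
\end{enumerate}
\end{rem}

\section{Examples}

For \eqref{eq:lin} with i.i.d.\ integrable innovations and uniformly Lipschitz functions $f(s,\cdot)$, the mean $m_t$ is a Lipschitz function of $(\mu_{t,T},(A_{t,T}(j))_j)\in\ell_1$. The conditions below can then be checked on the coefficients.

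\begin{example}[Trends, breaks, seasons and chirps]\label{ex:1}
Fix $a\in(0,1)$ and an integer $q\ge0$. Suppose that $\{1,\dots,T\}$ splits into at most $T^{1-a}$ intervals, on each of which
\[
m_t(s)=M\bigl(s,t/T,P_1(t),\dots,P_q(t)\bigr)+O(T^{-a})
\]
uniformly. The $P_i$ are real polynomials of degree at most $q$. The function $M(s,\cdot)$ is H\"older continuous with fixed exponent and constant, and $1$-periodic in its last $q$ arguments. The intervals, $M$ and the polynomials are unknown, and they may change with the interval and with $T$. The case $q=0$ contains the locally stationary model of \citet{BL22}. Linear polynomials give several seasonal cycles with arbitrary periods and slowly changing shapes, and quadratic ones give chirps.

Take $L=\lceil\log T\rceil$ and $K=L^{13}$. On a stretch $\{t_0+1,\dots,t_0+K\}$ inside one interval, expand $P_i(t_0+l)$ in powers of $l$. Only the coefficients modulo one matter. Rounding them and $t_0/T$ down to multiples of $xK^{-q}$, where $x\in(0,1)$, moves each argument of $M$ by at most $(q+1)x$. Each stretch containing a break gets a prototype of its own. Altogether we use at most
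\[
T^{1-a}\bigl\{1+(2K^q/x)^{q^2+q+1}\bigr\}
\]
prototypes. With $x=T^{-a'}$ and $a'>0$ small, $\eta_T(K)$ decays like a power of $T$. Hence Corollary~\ref{co:main}(ii) applies to all these models with the same tuning. It also applies to any periodic path of period at most $T^{1-a}$, since such a path has at most $T^{1-a}$ different stretches.
\end{example}

\begin{example}[Paths that are not locally stationary]
Let $X_t=m_t+\varepsilon_t$ with standard normal $\varepsilon_t$, and $f(x)=x$. Take $m_t=(-1)^t$ and put the weight $(2/T)^{1/2}$ on the even times. Then $G_T$ is asymptotically standard normal. In the local block bootstrap, however, the parity of the shift gives each block mean a random sign, and the bootstrap variance grows in proportion to the blocklength.

For $m_t=\sqrt2\cos(2\pi\alpha t^2)$ with irrational $\alpha$, Weyl's equidistribution theorem shows that the path has the same limiting mean and autocovariances as standard white noise. These statistics therefore cannot separate it from the $\varepsilon_t$. Both paths fall under Example~\ref{ex:1}.

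More generally, let $m_t=m(\tau^t\omega)$, where $m$ is continuous and $\tau$ is a homeomorphism of a compact metric space with zero topological entropy. Spanning sets provide the words in Definition~\ref{de:ent}. So Theorem~\ref{th:univ} covers every orbit, however close to exponential the growth of its complexity may be.
\end{example}

\section{Proofs of the main results}

For a process $Z$, write $O_r(Z)=\sup_s|Z(s)-Z(\pi_rs)|$. The definition of $\dB$ gives
\begin{equation}\label{eq:split}
\dB(Z,Z')\le EO_r(Z)+EO_r(Z')+\dB(Z|_{\cS_r},Z'|_{\cS_r}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:fclt}]
By \eqref{eq:split} and Lemma~\ref{le:osc}, it suffices to treat a fixed finite set $\cS_r$. The variances are bounded by Lemma~\ref{le:mom}. Passing to subsequences and using the Cram\'er--Wold device, we may consider one linear combination $U_t$ of the $f(s,X_t)$, $s\in\cS_r$.

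By the decomposition in the proof of Lemma~\ref{le:mom}, replacing $U_t$ by $E_{t,k}U_t$ changes $\sum_tw_t\bar U_t$ by $O(\sum_{l>k}l\vartheta^l)$ in $L_2$, uniformly in $T$. The variables $T^{1/2}w_tE_{t,k}\bar U_t$ are $2k$-dependent and bounded in $L_{2+\delta}$. Consider a subsequence on which the variance of $\sum_tw_tE_{t,k}\bar U_t$ converges. If the limit is positive, the sum is asymptotically normal by the central limit theorem for finitely dependent arrays \citep{B73}. If it is zero, the sum tends to zero. Letting $k\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\tm_t=EY_t$ and $\Delta_t=\tm_t-\hm_t$. Assumption~\ref{as:f}(i) gives
\begin{equation}\label{eq:trunc}
|m_t|_\infty,\ |\tm_t|_\infty\le B,\qquad|m_t-\tm_t|_\infty\le B/L,\qquad\|f(s,X_t)-Y_t(s)\|_2\le BL^{-\delta/2}.
\end{equation}
Let $W_i$ be the matrix indexed by $I_i\times I_i$ whose entry is $Tw_tw_{t'}/(B^2L)$ if $t,t'$ lie in the same block, and zero otherwise. It is positive semidefinite, and its absolute row and column sums are at most one. We work on the event on which Lemma~\ref{le:cross} holds with $z=\tm$, both for these matrices and for the identity matrices. Its probability is at least $1-C/T$.

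\emph{Step 1: the bootstrap covariance.} Given the data, $G_T^\star$ is centred Gaussian with covariance
\[
\widehat V(s,s')=\frac{B^2LK}{T}\sum_{i=1}^J\bigl\langle\bar Y_{[i]}(s)+\Delta_{[i]}(s),\,W_i\{\bar Y_{[i]}(s')+\Delta_{[i]}(s')\}\bigr\rangle .
\]
Let $\Gamma$ be the part that is quadratic in $\Delta$. It is a positive semidefinite kernel. Since
\[
\Delta_{[i]}=\tm_{[i]}-\sum_{j\ne i}\widehat\lambda_{ij}\bigl(\tm_{[j]}+\bar Y_{[j]}\bigr),
\]
Lemma~\ref{le:cross} bounds each mixed inner product by $CL^{-2}$, whatever the value of $\widehat\lambda_i$. The mixed terms thus contribute at most $C/L$. By the same lemma, the part that is quadratic in $\bar Y$ is within $C/L$ of
\[
\sum_\beta\sum_{t,t'\in\beta}w_tw_{t'}\cov(Y_t(s),Y_{t'}(s')).
\]
Extending this sum to all $t,t'\le T$ changes it by at most $C(1/L+K/T)\le C/L$, by the covariance bound in Lemma~\ref{le:mom}(ii). Replacing $Y_t(s)$ by $f(s,X_t)$ then changes it by at most $CL^{-\delta/4}$, by \eqref{eq:trunc}, the variance bound in Lemma~\ref{le:mom}(ii) and the Cauchy--Schwarz inequality. Hence
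\begin{equation}\label{eq:cov}
\sup_{s,s'}|\widehat V(s,s')-V_T(s,s')-\Gamma(s,s')|\le\epsilon^2,\qquad\epsilon=CL^{-\delta/8}.
\end{equation}
Choose $r=L^{-\delta/(16v)}$ and put $N=\#\cS_r$. Then $r^{1/4}=L^{-\kappa}$ and $N\epsilon\le CL^{-\delta/16}\le CL^{-\kappa}$.

\emph{Step 2: proof of (i).} On $\cS_r$, the matrix $\widehat V+N\epsilon^2\mathrm{Id}-V_T$ is positive semidefinite by \eqref{eq:cov}. Let $(\gamma_s)$ be independent standard normal variables. Anderson's inequality gives
\[
E\psi\Bigl(\max_{s\in\cS_r}|Z_T(s)|\Bigr)\le E^\star\psi\Bigl(\max_{s\in\cS_r}|G_T^\star(s)+N^{1/2}\epsilon\gamma_s|\Bigr)\le E^\star\psi(|G_T^\star|_\infty)+N\epsilon .
\]
Adding $EO_r(Z_T)\le Cr^{1/4}$ from Lemma~\ref{le:osc} proves (i).

\emph{Step 3: the excess covariance.} Assume $\eta_T(K)\le L^{-4}$. Apply Lemma~\ref{le:oracle} with $z=\tm$ and a set $\cC$ that attains \eqref{eq:eta} up to a factor of two. Lemma~\ref{le:cross} gives $\xi_i\le CL^{-2}$. Together with \eqref{eq:trunc}, this yields
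\[
\frac1J\sum_{i=1}^J\sup_s|\Delta_{[i]}(s)|_K^2\le C\{L^2\eta_T(K)+L^{-2}\}\le CL^{-2}.
\]
As $W_i$ has operator norm at most one, we get $|\Gamma|\le C/L$. After enlarging the constant in $\epsilon$, we therefore have $|\widehat V-V_T|\le\epsilon^2$. Covariance matrices satisfy $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ in operator norm. Coupling through a common standard normal vector thus gives
\begin{equation}\label{eq:fidi}
\dB(G_T^\star|_{\cS_r},Z_T|_{\cS_r})\le N\epsilon .
\end{equation}

\emph{Step 4: oscillation of the bootstrap process.} Let $\chi=\min(1,L/F)$, and define the probability measure
\[
Q=\frac1{2n}\sum_{i=1}^J\sum_{t\in I_i}\Bigl(\delta_{X_t}+\sum_{j\ne i}\widehat\lambda_{ij}\,\delta_{X_{t+(j-i)K}}\Bigr).
\]
The inequalities of Cauchy--Schwarz and Jensen show that
\[
E^\star\{G_T^\star(s)-G_T^\star(s')\}^2\le4B^2L\int\{f(s,\cdot)-f(s',\cdot)\}^2\chi^2\,dQ .
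\]
Apply Assumption~\ref{as:f}(ii) to the normalization of $\chi^2Q$, and note that $F\chi\le L$. It follows that the Gaussian process $s\mapsto G_T^\star(s)-G_T^\star(\pi_rs)$ has covering numbers at most $CN(1+L^{3/2}/x)^v$ at radius $x$ in its canonical semimetric. Its variances are at most $Cr+4\epsilon^2\le Cr$, by Step 3 and Lemma~\ref{le:mom}(ii). Dudley's entropy bound \citep[Corollary 2.2.8]{VW96} gives
\[
E^\star O_r(G_T^\star)\le C(r\log L)^{1/2}\le Cr^{1/4}.
\]
Now (ii) follows from \eqref{eq:split}, \eqref{eq:fidi} and Lemma~\ref{le:osc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:main}]
Part (ii) combines Theorems~\ref{th:fclt} and~\ref{th:main}(ii). For (i), assume $x\le1$ and fix $\alpha'\in(\alpha,1)$. Let $q_T$ be the $(1-\alpha')$-quantile of $|G_T|_\infty$ and put $\psi(y)=\min\{x,(y-q_T+x)_+\}$. Then $E\psi(|G_T|_\infty)\ge x\alpha'$. Since $|\cdot|_\infty$ is an increasing limit of finite maxima, Theorems~\ref{th:fclt} and~\ref{th:main}(i) give
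\[
xP^\star(|G_T^\star|_\infty>q_T-x)\ge x\alpha'-o_P(1).
\]
Hence $\widehat q+x\ge q_T$ with probability tending to one. It remains to let $\alpha'\downarrow\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
With $C$ from Theorem~\ref{th:main}, let $L_0$ be so large that $Cl^{-\kappa}\le1/\log l$ for all $l\ge L_0$. Fix $L_1\ge L_0$. For each fixed $l$, Lemma~\ref{le:ent}(i) gives $\eta_T(K(l))\to0$. So with probability tending to one,
\[
\dB(G^\star_{T,l},Z_T)\le1/\log l\qquad\text{for all }l=L_0,\dots,L_1 .
\]
On this event $L_1$ passes the test in Algorithm~\ref{al:2}, so that $\widehat L\ge L_1$. The test for $\widehat L$ with $l=L_1$ then gives $\dB(G^\star_{T,\widehat L},Z_T)\le3/\log L_1$. As $L_1$ is arbitrary, Theorem~\ref{th:fclt} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pinsker}]
Put $u=m-\Pi$ and $u_t=m_t-\Pi_t$. The functions $m_t$, $\tm_t$ and $\Pi_t$ are bounded by $B$ and vary by at most $r$ on the cells at level $r$. For $\Pi_t$ this holds for almost every $\omega$ and all rational~$r$. Thus Lemma~\ref{le:cross} applies with $z=\tm$, $z=\Pi$ and $z=u$. Define
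\[
\Xi_T(K)=\frac1J\sum_{i=1}^J\sup_s\max_{j\ne i}\bigl\{|\ip{u_{[i]}(s)}{m_{[j]}(s)}|+|\ip{u_{[i]}(s)}{\Pi_{[j]}(s)}|\bigr\}.
\]
Restricting $s$ to the finite set $\cS_r$ changes this by at most $Cr$. Lemma~\ref{le:pinsker} therefore shows that, for almost every $\omega$,
\begin{equation}\label{eq:Xi}
\lim_{R\to\infty}\limsup_{T\to\infty}\max_{R\log T\le K\le T/2}\Xi_T(K)=0 .
\end{equation}

(i) Apply Lemma~\ref{le:oracle} with $z=\Pi$. Here $e=\bar Y+(\tm-\Pi)$ and $Y=\bar Y+\tm$. In the expansion of $\xi_i$, Lemma~\ref{le:cross} bounds every product that contains $\bar Y$ by $CL^{-2}$. In the other products we may replace $\tm$ by $m$ at a cost of $C/L$. So with probability at least $1-C/T$,
\[
\sup_s\frac1n\sum_{t=1}^n\{\hm_t(s)-\Pi_t(s)\}^2\le C\{L^2\eta_T^\Pi(K)+\Xi_T(K)+L^{-1}\},
\]
where $\eta_T^\Pi$ is \eqref{eq:eta} for the path $(\Pi_t)$. The left side is always at most $CL^2$. Since $\Pi$ is $\cP$-measurable, Lemma~\ref{le:ent} gives $\eta_T^\Pi(K(L))\to0$ for each fixed $L$. The claim now follows from~\eqref{eq:Xi}.

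(ii) If the entropy is zero, Lemma~\ref{le:ent} gives $\eta_T(K(L))\to0$ for each fixed $L$. If $L\to\infty$ slowly enough, then $\eta_T(K(L))\le L^{-4}$, and Corollary~\ref{co:main}(ii) applies to all weights.

Otherwise, fix $s$ with $\sigma^2=\int u(s,\cdot)^2\,d\nu>0$ and omit it from the notation. Consider any admissible pairs with $L\to\infty$. The ergodic theorem and \eqref{eq:trunc} give
\[
\frac1n\sum_{t\le n}u_t\tm_t\to\int um\,d\nu=\sigma^2.
\]
By Lemma~\ref{le:cross} and \eqref{eq:Xi}, with probability tending to one,
\[
\Bigl|\frac1n\sum_{t\le n}u_t\hm_t\Bigr|\le\frac1J\sum_{i=1}^J\max_{j\ne i}|\ip{u_{[i]}}{Y_{[j]}}|\le\Xi_T(K)+\frac CL\to0 .
\]
The weights $w_t=u_t/(2T^{1/2})$ satisfy Assumption~\ref{as:w}. For them, the Cauchy--Schwarz inequality over the $n/L$ blocks gives
\[
\Gamma(s,s)=\sum_\beta\Bigl(\sum_{t\in\beta}w_t\Delta_t\Bigr)^2\ge\frac{Ln}{4T}\Bigl(\frac1n\sum_{t\le n}u_t\Delta_t\Bigr)^2=\frac L4\{\sigma^4+o_P(1)\}.
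\]
By \eqref{eq:cov}, the variance of the Gaussian variable $G_T^\star(s)$ diverges, while $V_T(s,s)$ is bounded. So the bootstrap is not consistent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:imp}]
(i) By the factor theorem of \citet{Si64}, an ergodic system has as a factor every finite-valued i.i.d.\ process of smaller entropy. Hence there is $m$ such that the $m(\tau^t\omega)$ are i.i.d.\ Bernoulli$(p)$ under $\nu$, for some $p\in(0,1)$. If $\omega$ is drawn from $\nu$, the $X_t$ are i.i.d.\ with variance $1+p(1-p)$. A method that is consistent in this i.i.d.\ model converges to $N(0,1+p(1-p))$ in probability. If it were also consistent for almost every fixed $\omega$, dominated convergence would give the limit $N(0,1)$ in the same model.

(ii) Let $(\gamma_j)$ be independent random signs, independent of the standard normal $\varepsilon_t$. For a fixed integer $q$, put $X_t=q^{-1/2}\gamma_{\lceil t/q\rceil}+\varepsilon_t$. Regard $\gamma_j$ as part of the innovation at time $qj$. Then Assumption~\ref{as:d} holds with constants depending on $q$, the mean path is zero, and $G_T$ converges to $N(0,2)$.

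Suppose a method is consistent for every $q$. Then there are $q_T\to\infty$ such that, for $q=q_T$ and all large $T$, its output is within $1/q_T$ of $N(0,2)$ with probability at least $1/2$. By Fubini's theorem, this remains true for some fixed values of the signs, depending on $T$. With these values frozen, the observations are independent and $G_T$ is exactly $N(0,1)$. The mean path tends to zero uniformly, so it has zero entropy. The method is not consistent for this array.
\end{proof}

\appendix
\section{Appendix}

\subsection{Lemmas for Section 2}

For $c\ge1$, put $g^{(c)}=g\min(1,c/F)$. Call a sequence $(U_t)$ \emph{regular} if $\|U_t-E_{t,k}U_t\|_2\le6B\vartheta^k$ for all $t$ and $k$.

\begin{lemma}[Moment Bounds]\label{le:mom}\
\begin{enumerate}[(i)]
\item If $g$ is one of the functions in Assumption~\ref{as:d}, then $g^{(c)}$ satisfies \eqref{eq:dep} with $3B$ in place of $B$. In particular, $g(X_t)$, $g^{(c)}(X_t)$ and differences of two such sequences are regular.
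\item Let $(U_t)$ and $(U_t')$ be regular with $\|U_t\|_2,\|U'_t\|_2\le\sigma\le3B$, and let $|a_t|\le BT^{-1/2}$. Then $|\cov(U_t,U'_{t'})|\le C\vartheta^{|t-t'|/2}$ and $\var(\sum_ta_tU_t)\le C\sigma$.
\item If also $|U_t|\le2c$ and $p\ge2$, then $\|\sum_ta_t\bar U_t\|_p\le C_p(\sigma^{1/2}+cT^{1/p-1/2})$, where $C_p$ may depend on $p$ as well.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On the convex set $\{|y|\le2z,\ z\ge1\}$, the map $(y,z)\mapsto y\min(1,c/z)$ has partial derivatives bounded by $1$ and $2$. Evaluate it at $(E_{t,k}\,g(X_t),E_{t,k}F(X_t))$ and use that conditional expectations are best approximations in $L_2$.

(ii) The covariance bound holds because $E_{t,k}U_t$ and $E_{t',k}U'_{t'}$ are independent for $2k<|t-t'|$. Next, write
\[
\bar U_t=\sum_{k\ge0}D_{t,k},\qquad D_{t,0}=E_{t,0}\bar U_t,\qquad D_{t,k}=E_{t,k}U_t-E_{t,k-1}U_t .
\]
Then $\|D_{t,k}\|_2\le\min(\sigma,C\vartheta^k)\le C\sigma^{1/2}\vartheta^{k/2}$. For fixed $k$, the $D_{t,k}$ are centred, and they are independent along each residue class modulo $2k+1$. Thus $\|\sum_ta_tD_{t,k}\|_2\le C(2k+1)\max_t\|D_{t,k}\|_2$. Summing over $k$ gives the variance bound.

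(iii) Now $\|D_{t,k}\|_p\le Cc\,\vartheta^{2k/p}$. Rosenthal's inequality on each residue class gives
\[
\Bigl\|\sum_ta_tD_{t,k}\Bigr\|_p\le C_p(2k+1)\bigl(\sigma^{1/2}\vartheta^{k/2}+cT^{1/p-1/2}\vartheta^{2k/p}\bigr),
\]
and we sum over $k$ again.
\end{proof}

\begin{lemma}[Oscillations]\label{le:osc}
For every $r\in(0,1]$, we have $EO_r(Z_T)\le Cr^{1/4}$ and $\limsup_TEO_r(G_T)\le Cr^{1/4}$.
\end{lemma}

\begin{proof}
Put $r_l=2^{-l}r$. At level $l\ge1$ there are at most $B^2r_l^{-2v}$ links $(\pi_{r_l}s,\pi_{r_{l-1}}s)$. The corresponding differences of $f$ have $L_2$-norm at most $3r_l$. By Lemma~\ref{le:mom}(ii), the increments of $Z_T$ along these links have variance at most $Cr_l$, and $Z_T(\pi_{r_l}s)\to Z_T(s)$ almost surely. Summing the Gaussian maximal inequality over $l$ gives the first claim.

For the second claim, let $T\ge1/r$, $c=T^{1/(2+\delta)}$ and $\gamma=\delta/(4+2\delta)$. Replacing $f$ by $f^{(c)}$ changes $G_T$ by at most $CT^{1/2}c^{-1-\delta}=CT^{-\gamma}$ in expected supremum norm. Take $p=(4v+2)/\gamma$, and stop the chain at the first level $l^*$ with $r_{l^*}\le1/T$. Since $cT^{-1/2}=T^{-\gamma}$, Lemma~\ref{le:mom}(iii) bounds the total contribution of the links by
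\[
C\sum_{l\le l^*}r_l^{-2v/p}\bigl(r_l^{1/2}+T^{1/p-\gamma}\bigr)\le C(r^{1/4}+T^{-\gamma/2}).
\]
Within a cell at level $l^*$, the truncated process varies by at most
\[
\sum_t|w_t|\{b^{(c)}(X_t)-Eb^{(c)}(X_t)\}+2BT^{-1/2}.
\]
By Lemma~\ref{le:mom}(iii), the expected maximum of this over the cells is at most $CT^{-\gamma/2}$.
\end{proof}

\subsection{Lemmas for Section 3}

The first lemma says that the noise in a stretch cannot be matched by any other stretch. We need it when $K$ is a constant multiple of $\log T$, so no logarithmic factor may be lost.

\begin{lemma}[Products of Stretches]\label{le:cross}
Let $(L,K)$ be admissible and $r=L^{-4}$. Let $W_1,\dots,W_J$ be deterministic $K\times K$ matrices with absolute row and column sums at most one. Let $z_t$ be deterministic with $|z_t|_\infty\le2B$ and $|z_t(s)-z_t(\pi_rs)|\le2r$. Put $H_{ij}(s,s')=\ip{\bar Y_{[i]}(s)}{W_i\bar Y_{[j]}(s')}$. With probability at least $1-C/T$, for all $i,j,s,s'$,
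\[
|H_{ij}(s,s')-\mathbf 1_{\{i=j\}}EH_{ii}(s,s')|+|\ip{\bar Y_{[i]}(s)}{W_iz_{[j]}(s')}|\le CL^{-2}.
\]
\end{lemma}

\begin{proof}
Put $M=L^2$ and $a=2v+3$. Let $\mathcal U$ consist of the sequences $Y_t(s)/L$, $s\in\cS_r$, and the sequences $b^{(L)}(X_t)/(2L)$ for the cells at level $r$. They are regular and bounded by one, and there are at most $2BT^v$ of them.

\emph{Step 1: reduction to finite range.} Fix $U\in\mathcal U$ and a stretch $I$. With $D_{t,k}$ as in the proof of Lemma~\ref{le:mom}, let $A_{t,k}=\{|D_{t,k}|>\vartheta^{k/2}\}$. This event depends only on the innovations in $[t-k,t+k]$ and has probability at most $C\vartheta^k$. Let $N$ count the $t\in I$ for which some $A_{t,k}$ with $k>M$ occurs, and pick one such interval for each of them. By the Vitali covering lemma, these intervals contain a disjoint subfamily with $\sum(2k+1)\ge N/3$. Events belonging to disjoint intervals are independent. With $\theta=\log(1/\vartheta)/12$, summing over all disjoint families therefore gives
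\[
Ee^{\theta N}\le\prod_{t\in I}\prod_{k>M}\bigl\{1+e^{3\theta(2k+1)}P(A_{t,k})\bigr\}\le\exp(CK\vartheta^{M/2}).
\]
So $N\le C(K\vartheta^{M/2}+\log T)$ with probability at least $1-T^{-a}$. Every $t$ not counted by $N$ satisfies $|U_t-E_{t,M}U_t|\le C\vartheta^{M/2}$. On this event,
\begin{equation}\label{eq:range}
\frac1K\sum_{t\in I}|U_t-E_{t,M}U_t|\le C\Bigl(\vartheta^{M/2}+\frac{\log T}K\Bigr)\le CL^{-4}.
\end{equation}
By regularity, the same bound holds in expectation.

\emph{Step 2: concentration.} For $U,U'\in\mathcal U$, put $x_t=E_{t,M}\bar U_t$ and $x_t'=E_{t,M}\bar U'_t$. Consider the forms
\[
\ip{x_{[i]}}{W_ix'_{[j]}},\qquad\ip{x_{[i]}}{W_iz_{[j]}(s')}\quad(s'\in\cS_r),\qquad\frac1K\sum_{t\in I_i}x_t .
\]
Each depends on at most $6K$ innovations, and changing one innovation changes it by at most $CM/K$. By the bounded differences inequality, it is within $CM(K^{-1}\log T)^{1/2}\le CL^{-4}$ of its mean with probability at least $1-2T^{-a}$. Steps 1 and 2 involve at most $CT^{2v+2}$ events, so all of them hold together with probability at least $1-C/T$.

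The condition on $W_i$ gives
\begin{equation}\label{eq:W}
|\ip{x}{W_iy}|\le\max_l|y_l|\cdot\frac1K\sum_l|x_l|,
\end{equation}
and the same bound with $x$ and $y$ interchanged on the right. By \eqref{eq:range}, the three concentration bounds thus remain valid with $\bar U,\bar U'$ in place of $x,x'$. After rescaling, they bound $|H_{ij}-EH_{ij}|$ and the second term of the lemma by $CL^{-2}$ for $s,s'\in\cS_r$.

\emph{Step 3: general indices.} The third form gives $K^{-1}\sum_{t\in I_i}b^{(L)}(X_t)\le CL^{-3}$ for all cells and stretches. Hence
\[
\frac1K\sum_{t\in I_i}|\bar Y_t(s)-\bar Y_t(\pi_rs)|\le CL^{-3}
\]
for all $i$ and $s$. This also holds in expectation. By \eqref{eq:W} and $|\bar Y_t|\le2L$, passing from $(\pi_rs,\pi_rs')$ to $(s,s')$ changes the two forms of the lemma and their means by at most $CL^{-2}$. Finally, Lemma~\ref{le:mom}(ii) gives $|EH_{ij}|\le C/K$ for $i\ne j$.
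\end{proof}

\begin{lemma}[Accuracy of the Centring]\label{le:oracle}
Let $z_1,\dots,z_n$ be functions on $\cS$ bounded by $B$, and let $\cC$ be a finite set of words of length $K$. Put $e_t=Y_t-z_t$, $d_i=\min_{y\in\cC}[z_{[i]}-y]^2$ and
\[
\xi_i=\sup_s\max_{j\ne i}\bigl\{|\ip{e_{[i]}(s)}{Y_{[j]}(s)}|+|\ip{e_{[i]}(s)}{z_{[j]}(s)}|\bigr\}.
\]
Then, for every realization of the data,
\[
\sum_{i=1}^J\sup_s|\hm_{[i]}(s)-z_{[i]}(s)|_K^2\le C\Bigl\{L^2\,\#\cC+\sum_{i=1}^J(d_i+\xi_i)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\ell_i(\lambda,s)=|z_{[i]}(s)-\sum_{j\ne i}\lambda_jY_{[j]}(s)|_K^2$. Expanding the square shows that $R_i(\lambda,s)-\ell_i(\lambda,s)$ equals $-2\sum_j\lambda_j\ip{e_{[i]}(s)}{Y_{[j]}(s)}$ plus a term that does not depend on $\lambda$. So differences of $R_i(\cdot,s)$ and of $\ell_i(\cdot,s)$ agree up to $4\xi_i$. Since $\ell_i\ge0$, the criterion of Algorithm~\ref{al:1}(b) at any $\lambda$ is at most $\sup_s\ell_i(\lambda,s)+4\xi_i$. The criterion at $\widehat\lambda_i$ is no larger, and it dominates $R_i(\widehat\lambda_i,s)-R_i(\lambda,s)$. Consequently,
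\begin{equation}\label{eq:or}
\sup_s\ell_i(\widehat\lambda_i,s)\le2\sup_s\ell_i(\lambda,s)+8\xi_i\qquad\text{for every }\lambda.
\end{equation}

Group the stretches by their nearest word in $\cC$. A group with one member contributes at most $(L+B)^2\le CL^2$. For $i$ in a group of size $N\ge2$, let $\lambda$ be uniform on the other members. Then
\[
\Bigl|z_{[i]}(s)-\sum_j\lambda_jz_{[j]}(s)\Bigr|_K^2\le2d_i+2\s_j\lambda_jd_j ,
\]
where here and below $\s_j$ denotes summation over the other members $j$. Since $|\ip{e_{[j]}(s)}{e_{[j']}(s)}|\le\xi_j$ for $j\ne j'$, we also have
\[
\Bigl|\sum_j\lambda_je_{[j]}(s)\Bigr|_K^2\le\frac{CL^2}{N-1}+\sum_j\lambda_j\xi_j .
\]
Twice the sum of these two bounds dominates $\ell_i(\lambda,s)$. Insert this in \eqref{eq:or} and sum over $i$ in the group. Each $j$ receives total weight one, and $N/(N-1)\le2$. Summing over the at most $\#\cC$ groups proves the lemma.
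\end{proof}

\begin{lemma}[Entropy and Recurrence]\label{le:ent}\
\begin{enumerate}[(i)]
\item Let the path have entropy at most $h$. If $K\to\infty$ and $K\le R\log T$ for a constant $R$ with $hR<1$, then $\eta_T(K)\to0$.
\item In the setting of Theorem~\ref{th:pinsker}, the path $(\Pi_t)$ has zero entropy in the sense of Definition~\ref{de:ent} for almost every $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $\epsilon>0$ with $(h+\epsilon)R<1$, and let $k$ and $\cC_T$ be as in Definition~\ref{de:ent}. Denote the $t$-th summand there by $a_t$. In stretch $i$, consider $\lfloor K/k\rfloor-1$ consecutive pieces of length $k$, starting at an offset between $0$ and $k-1$. For some offset, the corresponding $a_t$ add up to at most $k^{-1}\sum_{t=(i-1)K}^{iK-k}a_t$. Replace these pieces by their nearest words in $\cC_T$, and put zero at the fewer than $2k$ remaining positions. The resulting word $y_i$ satisfies
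\[
[m_{[i]}-y_i]^2\le\frac1K\sum_{t=(i-1)K}^{iK-k}a_t+\frac{2kB^2}K .
\]
The average over $i$ is at most $\epsilon+o(1)$. There are at most $ke^{(h+\epsilon)K}\le kT^{(h+\epsilon)R}=o(J)$ different words $y_i$. Hence $\limsup_T\eta_T(K)\le\epsilon$.

(ii) The values of $\Pi_t$ lie in a totally bounded subset of $\ell^\infty(\cS)$, by Assumption~\ref{as:f}(iii). Quantize them to finitely many values bounded by $B$, with squared error at most $\epsilon/2$. The quantized process is $\cP$-measurable and so has zero entropy. By the Shannon--McMillan theorem, for large $k$ at most $e^{\epsilon k}$ of its words of length $k$ carry probability greater than $1-\epsilon/(8B^2)$. By the ergodic theorem, these words satisfy Definition~\ref{de:ent} for almost every $\omega$.
\end{proof}

The last lemma is the analogue of Lemma~\ref{le:cross} for the part of an ergodic sequence that is orthogonal to its Pinsker factor. It needs no mixing rate.

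\begin{lemma}\label{le:pinsker}
Let $u$ and $y$ be bounded measurable functions on $\Omega$ with $E_\nu[u\mid\cP]=0$. Put $u_t=u(\tau^t\omega)$ and $y_t=y(\tau^t\omega)$. For almost every $\omega$,
\[
\lim_{R\to\infty}\limsup_{T\to\infty}\max_{R\log T\le K\le T/2}\ \frac1J\sum_{i=1}^J\max_{j\ne i}|\ip{u_{[i]}}{y_{[j]}}|=0 .
\]
\end{lemma}

\begin{proof}
Assume $|u|,|y|\le1$ and fix $\epsilon>0$. Approximate $u$ and $y$ uniformly within $\epsilon$ by finite-valued functions $u'$ and $y'$ bounded by one. This changes the inner products by at most $2\epsilon$. Let $\mathcal F_t=\sigma(u'_l,y'_l:l\le t)$. We use the classical fact that the past and future tail $\sigma$-fields of a finite-valued stationary process are contained in $\cP$ modulo null sets \citep[Chapter 18]{G03}. By reverse martingale convergence, there is therefore $k\ge1$ such that the stationary sequence $g_t=E_\nu[u'_t\mid\mathcal F_{t-k}]$ has $E_\nu|g_t|\le2\epsilon$. By the ergodic theorem, $n^{-1}\sum_{t\le n}|g_t|\le3\epsilon$ for all large $n$, almost surely.

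Let $K\ge k$. Fix signs $\sigma_i$ and indices $j(i)<i$ for $2\le i\le J$, and consider
\[
S=\sum_{i=2}^J\sigma_i\sum_{t\in I_i}(u'_t-g_t)\,y'_{t-(i-j(i))K}.
\]
The second factor in each summand is $\mathcal F_{t-k}$-measurable. Along each residue class modulo $k$, the summands are thus martingale differences bounded by $2$. Azuma's inequality gives
\[
\nu(S>\epsilon n)\le k\exp\{-\epsilon^2n/(8k^2)\}.
\]
If $K\ge R\log T$, there are at most $(2J)^J\le e^{2n/R}$ choices of signs and indices. Take $R\ge32k^2/\epsilon^2$ and note that $n\ge T/2$. The probability that $S>\epsilon n$ for some $K$ and some choice is then at most $Tk\exp\{-\epsilon^2T/(32k^2)\}$, which is summable in $T$. By the Borel--Cantelli lemma, almost surely,
\[
\frac1J\sum_{i=2}^J\max_{j<i}|\ip{u_{[i]}}{y_{[j]}}|\le6\epsilon
\]
for all large $T$ and all $K$ in the stated range. The same argument with the reversed filtration $\sigma(u'_l,y'_l:l\ge t)$ handles the indices $j>i$. Letting $\epsilon\to0$ along a sequence completes the proof.
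\end{proof}

\end{document}
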